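\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks, citecolor = blue]{hyperref}

\newcommand{\Bernoulli}{\operatorname{Bernoulli}}
\newcommand{\Branches}{\mathcal B}
\newcommand{\cloglog}{\texttt{cloglog}}
\newcommand{\Data}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Gam}{\operatorname{Gam}}
\newcommand{\Normal}{\operatorname{Normal}}
\newcommand{\sM}{\mathcal M}
\newcommand{\Tree}{\mathcal T}
\newcommand{\fmin}{\underline{f}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Posterior Contraction for Ordinal Tree Ensembles
  with the Complementary Log-Log Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In this note, we give a short, self-contained proof of the posterior
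  contraction theorem of Alam and Linero for ordinal regression with Bayesian
  additive regression trees and the complementary log-log (\cloglog) link. We
  begin with the observation that lowering every continuous parameter by at most
  $1/n$ reduces the likelihood by at most a constant factor, whatever the data.
  This gives a deterministic upper bound on the posterior density. We then show
  that a small power of the bound has a manageable prior expectation, and the
  theorem follows from the inequalities of H\"older and Markov. No tests, sieves,
  covering numbers, or latent variables are needed. We recover the original rate,
  including its logarithmic factor, under the original assumptions. The same
  proof covers the log-gamma leaf priors with which the model is fit in practice.
\end{abstract}

\section{Introduction}

Bayesian additive regression trees \citep[BART,][]{chipman2010} are a popular
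prior for unknown functions, and their posteriors are known to contract at nearly
optimal rates in many models \citep{rockova2019, rockova2020, orlandi2021,
jeong2023, linero2024}. \citet[Theorem 3]{alam2025} proved a result of this kind
for ordinal regression with the complementary log-log (\cloglog) link. If the
regression function is $\alpha$-H\"older and has $D_0$ relevant predictors, their
posterior contracts at the rate $(\log n/n)^{\alpha/(2\alpha + D_0)}$.

Although the model is simple, its analysis draws on a good deal of machinery.
Alam and Linero check the hypotheses of the general theorem of
\citet{ghosal2000}, which rests on the existence of exponentially powerful tests.
They use eight lemmas to do so. The three that concern the forest (its prior mass
near the truth, the entropy of a sieve, and the prior mass outside the sieve) are
imported from earlier papers, and the Kullback--Leibler divergence is controlled
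through latent Gumbel variables and a further imported result.

Here we prove the theorem directly. Write $R_n(\theta)$ for the likelihood ratio
against the truth and $I_n = \int R_n \, d\Pi$, so that $R_n/I_n$ is the density
of the posterior with respect to the prior $\Pi$. The argument has three parts:
\begin{itemize}
\item \textbf{A pointwise bound:} For an explicit weight $w(\theta)$ that does
  not depend on the data, $I_n \ge w(\theta) R_n(\theta)$ at \emph{every}
  $\theta$. This comes from the concavity of $1 - e^{-\lambda}$.
\item \textbf{Two uses of the bound:} Factor the posterior density as
  $(R_n/I_n)^{\eta} (R_n/I_n)^{1-\eta}$ for a small $\eta > 0$. The bound at
  $\theta$ shows that the first factor is at most $w(\theta)^{-\eta}$. The bound
  at a single forest near the truth controls $I_n$ in the second. What remains is
  $R_n^{1-\eta}$, whose mean is exponentially small away from the truth.
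\item \textbf{One prior expectation:} The weight is a product over the nodes of
  the forest, so $\int w^{-\eta} \, d\Pi$ can be bounded by summing a geometric
  series.
\end{itemize}
The proof invokes no earlier result on trees or on posterior distributions. It
also gives an exponential bound on the expected posterior mass, and it allows
log-gamma as well as normal leaf priors. The Gibbs samplers of \citet{alam2025}
use the former, while their theorem assumes the latter.

Section~\ref{sec:review} recalls the model and the earlier arguments on which we
build. We state the theorem in Section~\ref{sec:rates} and comment on the method
in Section~\ref{sec:discussion}. The Appendix contains complete proofs.

\section{Review of Ordinal BART and Contraction Arguments}
\label{sec:review}

A BART prior represents a function on $[0,1]^P$ as
$r(x) = \sum_{t=1}^T g(x; \Tree_t, \sM_t)$. Each $\Tree_t$ is a binary tree whose
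\emph{branches} (internal nodes) carry rules of the form $[x_j \le z]$, and
$g(x; \Tree_t, \sM_t)$ equals the leaf value $\mu_{t\ell} \in \sM_t$ when these
rules send $x$ to leaf $\ell$.

\paragraph{The Proportional Hazards Ordinal Model}
Let $\theta = (r, \gamma)$ with $\gamma \in \mathbb R^{K-1}$. An outcome
$Y \in \{1, \ldots, K\}$ is given the conditional mass function
\begin{equation}
  \label{eq:model}
  p_\theta(y \mid x) = (1 - e^{-\lambda_y}) \prod_{k < y} e^{-\lambda_k},
  \qquad \lambda_k = e^{\gamma_k + r(x)},
\end{equation}
where the first factor is omitted if $y = K$. Equivalently,
$\Pr(Y > k \mid x) = \exp(-e^{c_k + r(x)})$ with cutpoints
$c_k = \log \sum_{j \le k} e^{\gamma_j}$, and all cutpoints
$c_1 < \cdots < c_{K-1}$ arise in this way. The $\gamma_k$ receive log-gamma
priors, where $\log\Gam(a,b)$ has density proportional to $\exp(at - be^t)$.

\paragraph{Contraction via Tests}
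The usual way to analyze a BART posterior is to restrict to a sieve of small
forests, cover the sieve by balls, and test the truth against each ball
\citep{ghosal2000, rockova2020, jeong2023}; see \citet{ji2026} for a recent
example and a survey. We borrow two ideas from this literature. One is to
approximate the truth by a balanced tree with median splits \citep{rockova2020}.
The other is to take exponential moments of independent splitting indicators,
which \citet{rockova2019} did in order to bound the tail of the tree size.

\paragraph{Contraction Without Tests}
If the likelihood is raised to a power less than one, prior mass near the truth
suffices for contraction \citep{zhang2006, bhattacharya2019}. This has been
applied to tree ensembles by \citet{linero2018} and \citet{linero2026}, and our
bound on the mean of $R_n^{1-\eta}$ is the standard one from that theory. For the
ordinary posterior, which is our subject, prior mass is not enough
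\citep{barron1999}. One remedy is to control $\sum_j \Pi(\Gamma_j)^{s}$ for some
$s < 1$ and some cover $\{\Gamma_j\}$ of the model by small sets. Conditions of
this type go back to \citet{barron1991} and were developed for posteriors by
\citet{walker2004}, \citet{zhang2006}, \citet{walker2007}, and \citet{xing2008}.
The closest precedent for our argument is Corollary 3.3 of \citet{zhang2006},
which uses a cover by upper brackets. Our integral $\int w^{-\eta} \, d\Pi$ is a
continuous analog of such a sum with $s = 1 - \eta$, and our pointwise bound is a
form of the familiar comparison between mixture codes and two-part codes. The
simplification is that, for \eqref{eq:model}, this comparison holds at every
parameter and for every sample. It therefore replaces both the cover and the
Kullback--Leibler neighborhood.

\section{The Rate of Posterior Contraction}
\label{sec:rates}

Let $\Data_n$ consist of $n$ independent pairs $(Y_i, X_i)$, where $X_i$ has an
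arbitrary distribution $F_X$ on $[0,1]^P$ and $Y_i$ follows \eqref{eq:model} with
parameter $\theta_0 = (r_0, \gamma_0)$. Write $\E_0$ for expectation over the
data, $p_0$ for $p_{\theta_0}$, and $\omega$ for the product of counting measure
on $\{1, \ldots, K\}$ with $F_X$. The integrated total variation and Hellinger
distances are given by
\[
  d(\theta, \theta_0) = \int |p_\theta - p_0| \, d\omega
  \qquad \text{and} \qquad
  H^2(\theta, \theta_0) = \int (\sqrt{p_\theta} - \sqrt{p_0})^2 \, d\omega,
\]
and $d \le 2H$ by the Cauchy--Schwarz inequality. As in the original theorem, $K$,
$T$, $P$, and the hyperparameters are fixed.

\paragraph{Assumption F}
There are $\alpha \in (0,1]$, $C_0 < \infty$, and a set $S_0$ of $D_0 \ge 1$
coordinates such that $\|r_0\|_\infty \le C_0$ and
$|r_0(x) - r_0(x')| \le C_0 \max_{j \in S_0} |x_j - x'_j|^\alpha$ for all $x, x'$.

\begin{theorem}
  \label{thm:main}
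  Let Assumption F hold, let $\Pi$ satisfy Condition P of
  Appendix~\ref{sec:proof}, and put
  $\epsilon_n = (\log n / n)^{\alpha/(2\alpha + D_0)}$. There is a constant
  $M > 0$ such that, for all large $n$,
  \[
    \E_0 \, \Pi\{d(\theta, \theta_0) \ge M \epsilon_n \mid \Data_n\}
    \le 2 e^{-n \epsilon_n^2}.
  \]
  In particular, this posterior probability tends to zero in probability. The
  same holds with $H$ in place of $d$.
\end{theorem}

\begin{remark}
  With normal leaf priors, this gives Theorem 3 of \citet{alam2025}. Their
  statement writes $\gamma_{0k}$ for the true cutpoint $c_{0k}$; we use the
  parametrization \eqref{eq:model} of their model and their proof. The convention
  $D_0 \ge 1$ is implicit there, since their sieve needs $n\epsilon_n^2$ to grow
  like a power of $n$.
\end{remark}

\begin{remark}
  \label{rem:large-p}
  Alam and Linero remark that $P$ may grow with $n$ if
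  $\sqrt{D_0 \log P / n}$ is added to the rate. This is not part of their
  theorem, but our argument gives it as well; see Appendix~\ref{sec:large-p}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We have derived the contraction rate of the ordinal \cloglog\ model from a single
lower bound on the marginal likelihood. The role of each assumption is easy to
see. The link makes the likelihood stable under small downward shifts, even where
the parameters are very large, so the parameter space never has to be truncated.
The geometric decay of the splitting probabilities makes a sum over the infinite
binary tree converge. Smoothness of $r_0$ is needed only to exhibit one good
forest.

The method has limits. The exponent $\eta$ is small, so the constant $M$ is large.
We also use the positivity of the leaf density just to the left of every point,
so priors with bounded support would need a modified argument. It would be
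interesting to apply the same idea to the survival and stick-breaking models of
\citet{alam2025}, which we have not treated.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\begin{center}
  \Large Appendix
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We first describe the prior, then state three lemmas about the weight $w$ and
deduce the theorem from them. The lemmas are proved in
Appendix~\ref{sec:lemmas}. Throughout, $n$ is large, and $\lesssim$ denotes
inequality up to a constant that does not depend on $n$. The depth of a node $v$
is written $|v|$, with the root at depth $0$.

\paragraph{Condition P.}
\begin{enumerate}
\item[(P1)] The set $S$ of coordinates on which the trees may split has prior
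  $\Pi_S(S) = \binom{P}{|S|}^{-1} \pi_D(|S|)$, where
  $a_1 P^{-a_3} \le \pi_D(k) / \pi_D(k-1) \le a_2 P^{-a_4}$ for $1 \le k \le P$
  and positive constants $a_1, \ldots, a_4$.
\item[(P2)] Given $S$, the $T$ trees are independent branching processes in which
  node $v$ splits with probability $\nu^{|v|}$, where $0 < \nu < 1/2$.
\item[(P3)] Given the trees, the leaf values are independent, and are either all
  $\Normal(0, \sigma_\mu^2)$ or all $\log\Gam(a,b)$.
\item[(P4)] Splitting rules are drawn uniformly using a set
  $\mathcal Z_n \subseteq [0,1]^P$ of $b_n$ candidate points, where
  $\log b_n \lesssim \log n$.
\item[(P5)] Some regression tree $g_n$ with splits taken from $\mathcal Z_n$
  satisfies $\|g_n - r_0\|_\infty \lesssim \epsilon_n$.
\item[(P6)] The $\gamma_k$ are independent $\log\Gam(a_\gamma, b_\gamma)$
  variables, independent of the forest.
\end{enumerate}

Apart from the second option in (P3), these are the hypotheses of
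\citet{alam2025}. They write $P^{-|S|}$ in (P1), where we use the normalization of
\citet{orlandi2021}. The difference is immaterial for Theorem~\ref{thm:main},
which uses only that $\min_S \Pi_S(S)$ is bounded away from zero. Note that (P5)
does not restrict the size or depth of $g_n$.

We read (P4) in the usual way \citep{jeong2023}. The \emph{candidates} for
coordinate $j$ are the $j$th coordinates of the points of $\mathcal Z_n$, omitting
$0$ and $1$. For $j \in S$ and a candidate $z$, the rule $[x_j \le z]$ is
\emph{available} at a node if $z$ is interior to the $j$th side of the node's
cell. A node with no available rule is a leaf. Of uniformity we need only that a
splitting node chooses each available rule with probability at least
$1/(|S| b_n)$. The trees are almost surely finite because
$\sum_h 2^h \nu^h < \infty$.

From now on, $\theta$ records a configuration $(S, \Tree_1, \ldots, \Tree_T)$ of
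positive prior probability, together with the list
$(\beta_1, \ldots, \beta_J)$ of all leaf values and all $\gamma_k$. Let
$\Branches$ be the set of branches of the whole forest and $N = |\Branches|$, so
that $J = N + T + K - 1$. Let $f_j$ be the prior density of $\beta_j$, and put
$\fmin_j(t) = \min_{t - 1 \le u \le t} f_j(u)$. Define
\[
  R_n(\theta) = \prod_{i=1}^n \frac{p_\theta(Y_i \mid X_i)}{p_0(Y_i \mid X_i)},
  \qquad
  I_n = \int R_n \, d\Pi,
  \qquad
  w(\theta) = n^{-A} \prod_{v \in \Branches} \frac{\nu^{|v|}}{n^{A}}
    \prod_{j=1}^J \fmin_j(\beta_j),
\]
where the constant $A$ is fixed by the first lemma.

\begin{lemma}
  \label{lem:pointwise}
  There is a constant $A > 0$ such that $I_n \ge w(\theta) R_n(\theta)$ for every
  $\theta$ and every sample.
\end{lemma}

The other two lemmas do not involve the data. They say that $w$ is not too small,
first on average and then at one point near the truth.

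\begin{lemma}
  \label{lem:moment}
  There is a constant $\eta \in (0, 1/2)$ such that
  $\int w^{-\eta} \, d\Pi \le e^{n \epsilon_n^2}$.
\end{lemma}

\begin{lemma}
  \label{lem:approx}
  There is a parameter $\theta^\star$, depending on $n$, with
  $\gamma^\star = \gamma_0$, $\|r^\star - r_0\|_\infty \lesssim \epsilon_n$, and
  $-\log w(\theta^\star) \lesssim n \epsilon_n^2$.
\end{lemma}

\paragraph{The Denominator.}
With $\gamma = \gamma_0$ fixed, \eqref{eq:model} is a smooth positive function of
$r(x)$ for each $y$. Since $r_0$ and $r^\star$ are uniformly bounded,
$p_{\theta^\star}$ is bounded away from zero and
$|p_{\theta^\star} - p_0| \lesssim \epsilon_n$. Hence, for a constant $C_1$,
\[
  \E_0 \, R_n(\theta^\star)^{-1}
  = \left\{ 1 + \int \frac{(p_0 - p_{\theta^\star})^2}{p_{\theta^\star}}
    \, d\omega \right\}^n
  \le e^{C_1 n \epsilon_n^2}.
\]
By Markov's inequality, $R_n(\theta^\star) \ge e^{-(C_1 + 1) n \epsilon_n^2}$ on
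an event $\Omega_n$ of probability at least $1 - e^{-n\epsilon_n^2}$.
Lemma~\ref{lem:pointwise} at $\theta^\star$ and Lemma~\ref{lem:approx} now give a
constant $C_2 > 0$ such that $I_n \ge e^{-C_2 n \epsilon_n^2}$ on $\Omega_n$.

\paragraph{The Posterior Mass.}
Applying Lemma~\ref{lem:pointwise} again, this time at an arbitrary $\theta$, we
find that on $\Omega_n$
\begin{equation}
  \label{eq:density}
  \frac{R_n(\theta)}{I_n}
  = \left\{ \frac{R_n(\theta)}{I_n} \right\}^{\eta}
    \left\{ \frac{R_n(\theta)}{I_n} \right\}^{1 - \eta}
  \le w(\theta)^{-\eta} \, e^{C_2 n \epsilon_n^2} \, R_n(\theta)^{1 - \eta}.
\end{equation}
By H\"older's inequality and the identity
$\int \sqrt{p_\theta p_0} \, d\omega = 1 - H^2(\theta, \theta_0)/2$,
\begin{equation}
  \label{eq:affinity}
  \E_0 \, R_n(\theta)^{1 - \eta}
  = \left\{ \int (\sqrt{p_\theta p_0})^{2\eta} \, p_\theta^{1 - 2\eta}
    \, d\omega \right\}^n
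  \le \left\{ \int \sqrt{p_\theta p_0} \, d\omega \right\}^{2 \eta n}
  \le e^{-\eta n H^2(\theta, \theta_0)}.
\end{equation}
Integrate \eqref{eq:density} over
$U = \{\theta : H(\theta, \theta_0) \ge M \epsilon_n / 2\}$ and take expectations.
Tonelli's theorem, \eqref{eq:affinity}, and Lemma~\ref{lem:moment} give
\[
  \E_0 \, \Pi(U \mid \Data_n)
  \le e^{-n \epsilon_n^2}
    + e^{(C_2 - \eta M^2/4) n \epsilon_n^2} \int w^{-\eta} \, d\Pi
  \le 2 e^{-n \epsilon_n^2}
\]
for $M^2 = 4 (C_2 + 2)/\eta$. Since $U$ contains both $\{d \ge M\epsilon_n\}$ and
$\{H \ge M\epsilon_n\}$, the theorem follows. \qed

\section{Proofs of Lemmas}
\label{sec:lemmas}

\paragraph{Proof of Lemma~\ref{lem:pointwise}.}
Let $Q$ be the set of parameters $\theta'$ that have the same $S$ and the same
trees as $\theta$, and have $\beta_j - 1/n \le \beta'_j \le \beta_j$ for all $j$.
Each $\gamma_k + r(x)$ is a sum of $T + 1$ of the $\beta_j$. On $Q$ we therefore
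have $s \lambda_k \le \lambda'_k \le \lambda_k$, where $s = e^{-(T+1)/n}$. It
follows that $e^{-\lambda'_k} \ge e^{-\lambda_k}$ and, by concavity,
\[
  1 - e^{-\lambda'_k} \ge 1 - e^{-s \lambda_k} \ge s (1 - e^{-\lambda_k}).
\]
Thus $p_{\theta'} \ge s \, p_\theta$ by \eqref{eq:model}, and so
$I_n \ge \int_Q R_n \, d\Pi \ge e^{-(T+1)} \, \Pi(Q) \, R_n(\theta)$.

Each of the $N + T$ leaves stops with probability at least $1 - \nu$. (A root is a
leaf only when it has no available rule, and then it stops with probability one.)
Multiplying the contributions of $S$, the leaves, the branches, and the $\beta_j$,
we get
\begin{equation}
  \label{eq:box}
  \Pi(Q) \ge \Pi_S(S) \, (1 - \nu)^{N + T}
    \prod_{v \in \Branches} \frac{\nu^{|v|}}{|S| \, b_n}
    \prod_{j=1}^J \frac{\fmin_j(\beta_j)}{n}.
\end{equation}
By (P1) and (P4), we can choose $A$ so that both
$e^{-(T+1)} \Pi_S(S) (1 - \nu)^T n^{-(T + K - 1)}$ and $(1 - \nu)/(n P b_n)$ are
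at least $n^{-A}$ for every $S$. Then $e^{-(T+1)} \Pi(Q) \ge w(\theta)$. \qed

\paragraph{Proof of Lemma~\ref{lem:moment}.}
Fix $\eta \in (0, 1/2)$ so small that $2 \nu^{1 - \eta} < 1$ and
$A \eta < D_0/(2\alpha + D_0)$. A $\log\Gam(a,b)$ density satisfies
$\fmin(t) \ge e^{-a} f(t)$, and the normal density satisfies
$\fmin(t) \ge e^{-(|t| + 1)/\sigma_\mu^2} f(t)$. In either case
$\int f \, \fmin^{-\eta} \, dt$ is finite; let $\kappa \ge 1$ bound it for both
the leaf prior and the prior on $\gamma_k$. Integrating out the $\beta_j$ gives
\[
  \int w^{-\eta} \, d\Pi
  \le \kappa^{T + K - 1} n^{A\eta} \; \E_\Pi \prod_{v \in \Branches} z_v,
  \qquad \text{where} \quad
  z_v = \kappa \, n^{A \eta} \nu^{-\eta |v|} \ge 1.
\]
Generate the forest by attaching independent variables
$\xi_v \sim \Bernoulli(\nu^{|v|})$ to all nodes of $T$ infinite binary trees. A
node that the process reaches is split if $\xi_v = 1$ and a rule is available.
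Every branch has $\xi_v = 1$, so
\begin{equation}
  \label{eq:coins}
  \E_\Pi \prod_{v \in \Branches} z_v
  \le \prod_v \E \, z_v^{\xi_v}
  \le \exp\Big( \sum_v \nu^{|v|} z_v \Big)
  = \exp\left( \frac{T \kappa \, n^{A \eta}}{1 - 2 \nu^{1 - \eta}} \right).
\end{equation}
Hence $\log \int w^{-\eta} \, d\Pi \lesssim n^{A \eta}$. This is
$o(n \epsilon_n^2)$, because $n \epsilon_n^2 \ge n^{D_0/(2\alpha + D_0)}$. \qed

\paragraph{Proof of Lemma~\ref{lem:approx}.}
Let $m = \lceil \epsilon_n^{-1/\alpha} \rceil$, so that
$m^{-\alpha} \le \epsilon_n$ and $m^{D_0} \log n \lesssim n \epsilon_n^2$. For
each $j \in S_0$, keep only the smallest and the largest candidate in each bin
$[i/m, (i+1)/m)$ that contains one. The kept points divide $[0,1]$ into at most
$2m + 1$ intervals, closed on the right. Call an interval \emph{uncut} if no
candidate lies in its interior. Any other interval contains a discarded
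candidate, so its endpoints lie in one bin and its length is at most $1/m$.

Take the grid formed by these intervals in the coordinates of $S_0$, and let $x$
and $x'$ lie in the same cell. Form $x''$ from $x$ by changing $x_j$ to $x'_j$ for
each $j \in S_0$ whose interval is uncut. No candidate rule separates $x$ from
$x''$, so the tree in (P5) has $g_n(x) = g_n(x'')$. Also,
$|x''_j - x'_j| \le 1/m$ for all $j \in S_0$. Therefore
\begin{equation}
  \label{eq:osc}
  |r_0(x) - r_0(x')| \le 2 \|g_n - r_0\|_\infty + C_0 m^{-\alpha}
  \lesssim \epsilon_n.
\end{equation}

Build this grid as a tree by treating the coordinates of $S_0$ in turn, always
splitting at a median of the kept points interior to the current cell. The tree
has at most $(2m+1)^{D_0}$ leaves and depth at most
$D_0 \lceil \log_2(2m+1) \rceil \lesssim \log n$. Its root splits whenever a rule
is available, so it has positive prior probability given $S = S_0$.

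Let $\theta^\star$ have $S = S_0$, $\gamma^\star = \gamma_0$, and $T$ copies of
this tree, with value $r_0(x_\ell)/T$ at leaf $\ell$ for some point $x_\ell$ of
its cell. Then $\|r^\star - r_0\|_\infty \lesssim \epsilon_n$ by \eqref{eq:osc}.
The $\beta_j$ lie in a fixed compact set, so the $\fmin_j(\beta_j)$ are bounded
away from zero. Thus $-\log w(\theta^\star)$ is a sum of $O(m^{D_0})$ terms, each
$O(\log n)$, and so $-\log w(\theta^\star) \lesssim n \epsilon_n^2$. \qed

\section{Proof of Remark~\ref{rem:large-p}}
\label{sec:large-p}

Let $P \to \infty$ with $n$, while $D_0$ and the constants in Assumption F and
Condition P stay fixed. We show that Theorem~\ref{thm:main} holds with
$\delta_n = \epsilon_n + \sqrt{D_0 \log P / n}$ in place of $\epsilon_n$ in its
conclusion. Replace $w$ by $\widetilde w = \Pi_S(S) \, |S|^{-N} w$, where
$|S|^{-N} = 1$ if $S$ is empty, since there are then no branches. By
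\eqref{eq:box}, Lemma~\ref{lem:pointwise} holds for $\widetilde w$ with a constant
$A$ that does not depend on $P$.

For large $P$, (P1) gives $\pi_D(0) \ge 1/2$ and hence
$\Pi_S(S_0) \ge (a_1 P^{-a_3 - 1})^{D_0}/2$. The parameter of
Lemma~\ref{lem:approx} therefore satisfies
$-\log \widetilde w(\theta^\star) \lesssim n \delta_n^2$.

In the proof of Lemma~\ref{lem:moment}, require also that
$2A\eta < D_0/(2\alpha + D_0)$ and $\eta < a_4 (1 - \eta)$, and condition on $S$.
The exponent in \eqref{eq:coins} becomes
$C n^{A\eta} |S|^\eta \le C^2 n^{2A\eta} + |S|$ for a constant $C$. By (P1), for
large $P$,
\[
  \sum_S \Pi_S(S)^{1 - \eta} e^{|S|}
  = \sum_{k=0}^P \binom{P}{k}^{\eta} \pi_D(k)^{1 - \eta} e^k
  \le \sum_{k \ge 0} \left( e \, a_2^{1 - \eta} P^{\eta - a_4 (1 - \eta)} \right)^k
  \le 2.
\]
Hence $\log \int \widetilde w^{-\eta} \, d\Pi \lesssim n^{2A\eta} = o(n\delta_n^2)$.
All three lemmas thus hold with $(\widetilde w, \delta_n)$ in place of
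$(w, \epsilon_n)$, and the argument of Appendix~\ref{sec:proof} applies
unchanged. \qed

\end{document}
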